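\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\av}{\mathrm{av}}
\newcommand{\tth}{\tilde{\theta}}

\title{A Short Proof of a Corrected Stability Theorem for\\ Distributed Event-Triggered Nash Equilibrium Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a corrected form of the stability theorem of Rodrigues, Oliveira, Krsti\'c and Ba\c{s}ar (arXiv:2505.06691) for event-triggered Nash equilibrium seeking in strictly diagonally dominant quadratic games. The theorem cannot be proved as stated. Its dwell-time claim is false, and for fixed triggering thresholds its residual bound fails on some trajectories continued through the accumulations of events. We prove its remaining claim, exponential stability of the average system, globally and for all thresholds in $(0,1)$. We prove the residual bound for the original scheme, on any bounded set of initial actions, when the thresholds are small in terms of the dither amplitudes and the dither is fast. A small positive offset in the trigger then gives a dwell time. If the players also average their own estimates over one dither period, both conclusions hold for all thresholds in $(0,1)$, with a dwell time independent of the dither frequency. The proof consists of one inequality for the maximum norm and one change of variable.
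\end{abstract}

\section{Introduction}

In a noncooperative game, a Nash equilibrium is a profile of actions from which no player gains by moving alone \cite{Nash}. Extremum seeking (ES) \cite{KW} lets the players approach such a profile without a model. Each one perturbs its action with a sinusoid and correlates its measured payoff with the perturbation. This form of Nash equilibrium seeking (NES) was analyzed in \cite{FKB}.

When communication is costly, a control signal can be refreshed only at the moments when it has become too inaccurate. The standard event-triggered rule compares the sampling error with a fraction of the sampled signal \cite{Tabuada}. It is known that such relative rules may lose their dwell time under decentralization or disturbances, and that an additive offset restores it \cite{DH,BH}.

Event-triggered ES was developed in \cite{ETES} and carried over to duopolies in \cite{Duopoly}. Rodrigues, Oliveira, Krsti\'c and Ba\c{s}ar \cite{Source} then treated $N$-player quadratic games with a relative threshold $\sigma_i\in(0,1)$ for each player.\footnote{All our statements about this work concern the arXiv text \cite{Source}. We have not examined the journal version \cite{Journal}.} Under strict diagonal dominance, and for a large dither frequency $\omega$, their Theorem~1 makes three claims.
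\begin{itemize}
\item[(C1)] The average system is locally exponentially stable.
\item[(C2)] The actions $\theta$ of the non-average system satisfy
\[
\|\theta(t)-\theta^*\|\le M_\theta e^{-mt}\|\theta(0)-\theta^*\|+\mathcal O(a+1/\omega),
\]
where $\theta^*$ is the equilibrium and $a$ is the norm of the vector of dither amplitudes.
\item[(C3)] The inter-execution intervals have a positive lower bound.
\end{itemize}
The argument in \cite{Source} uses a Lyapunov equation with small thresholds, a rescaling of time, Plotnikov's averaging theorem for differential inclusions \cite{Plotnikov}, and a Riccati comparison.

The closest later works are those of Rodrigues, Oliveira, Krsti\'c and Jiang \cite{SG1,SG2}, which concern a single quadratic map rather than a game. They observe that a purely relative rule makes events accumulate at the zeros of the gradient estimate, and they add an offset. They replace averaging by persistence of excitation, a recursion over dither periods and a small-gain argument. Their residual set depends on the threshold, and their certified region of attraction is at most of the order of $a$. Event-triggered ES has also been studied through averaging of hybrid systems \cite{AP}.

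In this paper we look for an elementary proof of (C1)--(C3). We do not prove them all as stated, because (C3) is false and (C2) needs a further hypothesis; Section~\ref{sec:counter} shows both facts. Theorem~\ref{thm:main} proves (C1) globally and for all $\sigma_i\in(0,1)$. It proves (C2) for the unmodified scheme, on any bounded set of initial actions, when the $\sigma_i$ obey an explicit bound involving the amplitudes. It proves (C3) once a small offset is added. For a scheme in which each player filters its estimate over one dither period, the same proof needs no bound on the $\sigma_i$ beyond $\sigma_i<1$. As usual in ES, the amplitudes are chosen before the frequency, and the coefficient of $1/\omega$ depends on them.

The main observation is that a relative error smaller than one cannot reverse a sign. By diagonal dominance, the player farthest from equilibrium therefore moves towards it in the average system, whatever the event times are. This removes the Lyapunov equation and all bookkeeping over events. One change of variable brings the oscillating system under the same inequality, so no averaging theorem or small-gain argument is needed.

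The ingredients are known. Norm-type Lyapunov functions for diagonally dominant systems are classical \cite{Willems}. The change of variable comes from the time-delay approach to averaging \cite{FZ,ZF}, and filters over one period have been used in ES before \cite{Haring}. The offset and the dwell-time argument are those of \cite{SG1,SG2}. Our contribution is the short proof obtained by combining them, together with the counterexamples.

Throughout, $\|\cdot\|$ is the Euclidean norm and $|x|=\max_i|x_i|$.

\section{$N$-Player Game with Quadratic Payoffs}

Player $i\in\{1,\dots,N\}$ chooses $\theta_i\in\mathbb R$ and receives the payoff
\[
J_i(\theta)=\tfrac12\theta^\top H^i\theta+(h^i)^\top\theta+c_i ,
\]
where $H^i$ is symmetric and $H^i_{ii}<0$. Put $H_{ij}=H^i_{ij}$ and $h_i=h^i_i$, so that $\partial J_i/\partial\theta_i=(H\theta+h)_i$. Assumption~\ref{as:dom} below makes $H$ invertible, and the unique Nash equilibrium is then $\theta^*=-H^{-1}h$.

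\subsection{Continuous-Time Nash Equilibrium Seeking}

Player $i$ uses a sinusoidal dither with amplitude $a_i>0$ and frequency $\omega_i$. We write $a=(\sum_i a_i^2)^{1/2}$.

\begin{assumption}\label{as:freq}
The frequencies are $\omega_i=n_i\omega$, where $n_1,\dots,n_N$ are fixed distinct positive integers.
\end{assumption}

The frequency assumption of \cite{Source} implies this one, with $T=2\pi/\omega$ the common period. Its other non-resonance conditions will not be needed.

\begin{assumption}\label{as:dom}
For every $i$, we have $\mu_i:=|H_{ii}|-\sum_{j\ne i}|H_{ij}|>0$.
\end{assumption}

The actions are $\theta(t)=\hat\theta(t)+S(\omega t)$, where $S_i(s)=a_i\sin(n_is)$ and $\hat\theta$ is the estimate of $\theta^*$. The estimation error is $\tth=\hat\theta-\theta^*$. Player $i$ demodulates its payoff $y_i(t)=J_i(\theta(t))$, which gives the pseudo-gradient estimate
\begin{equation}\label{eq:F}
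\hat G(t)=F(\omega t,\tth(t)),\qquad
F_i(s,x)=\frac{2}{a_i}\sin(n_is)\,J_i\bigl(\theta^*+x+S(s)\bigr).
\end{equation}
For every $x\in\mathbb R^N$,
\begin{equation}\label{eq:mean}
\frac1{2\pi}\int_{-\pi}^{\pi}F(s,x)\,ds=Hx .
\end{equation}
Indeed, with $w=\theta^*+x$ we have $J_i(w+S)=J_i(w)+\frac12S^\top H^iS+\nabla J_i(w)^\top S$. The first two terms are even in $s$ and contribute nothing. By orthogonality of the sines, the third contributes $\partial_iJ_i(w)=(Hx)_i$.

The model \cite[(30)]{Source} omits the term $\frac12\tth^\top H^i\tth$ from $y_i$. This does not affect \eqref{eq:mean}, and all the results and proofs below hold with or without that term.

\subsection{Emulation of the Continuous-Time Design}

Let $K=\operatorname{diag}(K_1,\dots,K_N)$ with $K_i>0$. Player $i$ monitors a continuous signal $z_i$, samples it at times $t^i_\kappa$, $\kappa=0,1,\dots$, and applies
\begin{equation}\label{eq:hold}
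\dot{\hat\theta}_i(t)=K_i\,z_i(t^i_\kappa),\qquad t\in[t^i_\kappa,t^i_{\kappa+1}).
\end{equation}
In terms of the sampling error $e_i(t)=z_i(t^i_\kappa)-z_i(t)$, this reads
\begin{equation}\label{eq:loop}
\dot{\tth}=K(z+e).
\end{equation}
The scheme of \cite{Source} has $z=\hat G$. We call it the \emph{original loop}.

\section{Distributed Event-Triggered Tuning}

\begin{definition}[Static-triggering condition]\label{def:trigger}
Let $\sigma_i\in(0,1)$, $\varepsilon\ge0$ and $t^i_0=0$. For $\varepsilon=0$, the events follow the rule of \cite{Source}:
\begin{equation}\label{eq:rule}
t^i_{\kappa+1}=\inf\bigl\{t>t^i_\kappa:\ |z_i(t^i_\kappa)-z_i(t)|>\sigma_i|z_i(t)|\bigr\}.
\end{equation}
For $\varepsilon>0$, the time $t^i_{\kappa+1}$ is the first $t>t^i_\kappa$ at which $|z_i(t^i_\kappa)-z_i(t)|=\sigma_i|z_i(t)|+\varepsilon$. In both cases $t^i_{\kappa+1}=\infty$ if there is no such $t$.
\end{definition}

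Either rule enforces
\begin{equation}\label{eq:err}
|e_i(t)|\le\sigma_i|z_i(t)|+\varepsilon,\qquad i=1,\dots,N.
\end{equation}
For $\varepsilon>0$, a \emph{solution} is the trajectory built event by event from \eqref{eq:hold}. For $\varepsilon=0$ the events can accumulate, so we use a wider notion. A solution is then any locally absolutely continuous $\tth$, on an interval starting at $0$, that satisfies \eqref{eq:loop} and \eqref{eq:err} almost everywhere for some $e$. This covers the trajectories of \cite{Source} as long as they are defined, and every continuation of them that respects the thresholds. Estimates for a solution are asserted on its whole interval of definition.

\section{Closed-Loop Systems}

\subsection{Average Closed-Loop System}

The \emph{average loop} is \eqref{eq:loop} with state $\tth_{\av}$ and monitored signal
\[
z=\hat G_{\av}:=H\tth_{\av}.
\]
For $\varepsilon=0$, this is the system \cite[(45)--(49)]{Source} written in the time $t$ instead of $\bar t=\omega t$.

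\subsection{Filtered Closed-Loop System}

Set $\tth(t)=\tth(0)$ for $t\in[-T,0]$, define $\hat G$ there by \eqref{eq:F}, and let
\[
\bar G(t)=\frac1T\int_{t-T}^{t}\hat G(s)\,ds,\qquad t\ge0 .
\]
The \emph{filtered loop} is \eqref{eq:loop} with $z=\bar G$. Here the players dither for one period before they begin to adapt. Player $i$ computes $\bar G_i$ from $T$ and its own measurements, so the scheme is still distributed and model-free. For the original loop, $\bar G$ is only a device in the proof.

\section{Stability Analysis}

Fix any $R>0$ and let $\mathcal B=\{x:|x|\le R+a+1\}$. Since $F$ is smooth and periodic in $s$, there is $L>0$ such that, on $\mathbb R\times\mathcal B$,
\begin{equation}\label{eq:L}
|F(s,x)|\le L,\qquad |F(s,x)-F(s',x')|\le L\bigl(|s-s'|+|x-x'|\bigr).
\end{equation}
The constant $L$ does not depend on $\omega$, $\varepsilon$ or the $\sigma_i$. By \eqref{eq:mean} and linearity, $|Hx|\le L|x|$ for all $x$. Put
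\[
k=\max_iK_i,\qquad m=\min_iK_i(1-\sigma_i)\mu_i,\qquad C=4\pi kL\Bigl(1+\frac{2kL}{m}\Bigr).
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:freq} and~\ref{as:dom} hold, and let $K_i>0$, $a_i>0$, $\sigma_i\in(0,1)$ and $\varepsilon\ge0$.
\begin{enumerate}
\item[(i)] Every solution of the average loop satisfies $|\tth_{\av}(t)|\le e^{-mt}|\tth_{\av}(0)|+k\varepsilon/m$. In particular, for $\varepsilon=0$ the equilibrium $\tth_{\av}=0$, or equivalently $\hat G_{\av}=0$, is globally exponentially stable.
\item[(ii)] Let $\rho=L\max_i\sigma_i$ for the original loop and $\rho=0$ for the filtered loop. Suppose that
\begin{equation}\label{eq:hyp}
\|\theta(0)-\theta^*\|\le R,\qquad \omega>C,\qquad \varepsilon+\rho\le ma/k .
\end{equation}
Then every solution of that loop satisfies
\begin{equation}\label{eq:main}
\|\theta(t)-\theta^*\|\le\sqrt N\,e^{-mt}\|\theta(0)-\theta^*\|+(1+\sqrt N)\,a+\frac{\sqrt N\,C}{\omega}.
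\end{equation}
\item[(iii)] If \eqref{eq:hyp} holds and $\varepsilon>0$, then the solution exists for all $t\ge0$, and $t^i_{\kappa+1}\ge t^i_\kappa+\tau^*$ for all $i$ and $\kappa$. Here $\tau^*=\varepsilon/(L\omega+2kL^2)$ for the original loop and $\tau^*=\varepsilon/(2kL^2)$ for the filtered loop.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat stability first and the dwell time second.

\medskip\noindent\underline{\it A. Stability Analysis}\medskip

Let $\delta\ge0$, and let $x$ be a locally absolutely continuous path such that, almost everywhere,
\begin{equation}\label{eq:sector}
\bigl|\dot x_i/K_i-(Hx)_i\bigr|\le\sigma_i|(Hx)_i|+\delta,\qquad i=1,\dots,N.
\end{equation}
We claim that
\begin{equation}\label{eq:decay}
|x(t)|\le e^{-mt}|x(0)|+k\delta/m .
\end{equation}
The function $V=|x|$ is locally absolutely continuous. Take a time at which $x$ and $V$ are differentiable and \eqref{eq:sector} holds, and an index $i$ with $|x_i|=V$. Replacing $x$ by $-x$ if necessary, assume $x_i=V$. The nonnegative function $V-x_i$ vanishes at this time, so $\dot V=\dot x_i$. Assumption~\ref{as:dom} and $H_{ii}<0$ give $(Hx)_i\le-\mu_iV\le0$. Hence
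\[
\dot V\le K_i(1-\sigma_i)(Hx)_i+K_i\delta\le-mV+k\delta ,
\]
and integration gives \eqref{eq:decay}.

By \eqref{eq:loop} and \eqref{eq:err}, the path $x=\tth_{\av}$ satisfies \eqref{eq:sector} with $\delta=\varepsilon$. Since $H$ is invertible, this proves (i).

For (ii), note that $\tth(0)=\theta(0)-\theta^*$ is interior to $\mathcal B$, and work on any interval $[0,t_1]$ on which $\tth$ stays in $\mathcal B$. There $|\hat G|\le L$ and $|\bar G|\le L$. Thus $|\dot{\tth}|\le2kL$, by \eqref{eq:hold} if $\varepsilon>0$ and by \eqref{eq:err} if $\varepsilon=0$. For the filtered loop take $x=\tth$. For the original loop take
\[
x(t)=\tth(t)-K\int_{t-T}^{t}\frac{s-t+T}{T}\,\hat G(s)\,ds ,
\]
where the integral has derivative $\hat G-\bar G$. In both cases, with $\eta=kLT$,
\begin{equation}\label{eq:x}
\dot x=K(\bar G+e),\qquad |x-\tth|\le\eta,\qquad |e_i|\le\sigma_i|\bar G_i|+\varepsilon+\rho .
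\end{equation}
By \eqref{eq:mean}, \eqref{eq:L} and the bound on $\dot{\tth}$,
\[
|\bar G(t)-H\tth(t)|\le\frac1T\int_{t-T}^t\bigl|F(\omega s,\tth(s))-F(\omega s,\tth(t))\bigr|\,ds
\le\frac1T\int_{t-T}^t2kL^2(t-s)\,ds=L\eta .
\]
Therefore $|\bar G-Hx|\le2L\eta$, and \eqref{eq:x} gives \eqref{eq:sector} with $\delta=4L\eta+\varepsilon+\rho$. Now \eqref{eq:decay} and \eqref{eq:hyp} yield
\begin{equation}\label{eq:tilde}
|\tth(t)|\le e^{-mt}|\tth(0)|+2\eta+\frac{4kL\eta}{m}+a=e^{-mt}|\tth(0)|+a+\frac C\omega .
\end{equation}
The right-hand side is less than $R+a+1$. So $\tth$ never reaches the boundary of $\mathcal B$, and \eqref{eq:tilde} holds wherever the solution is defined. Since $\|\theta-\theta^*\|\le\sqrt N|\tth|+a$, we obtain \eqref{eq:main}.

\medskip\noindent\underline{\it B. Avoidance of Zeno Behavior}\medskip

For $\varepsilon>0$ the path $\tth$ is affine between events, so it is defined until events accumulate. By Part~A and \eqref{eq:L}, the signal $\hat G$ has Lipschitz constant $L\omega+2kL^2$. By the periodicity of $F$,
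\[
|\dot{\bar G}(t)|=\frac{|\hat G(t)-\hat G(t-T)|}{T}\le\frac{L\,|\tth(t)-\tth(t-T)|}{T}\le2kL^2 .
\]
Between two events of player $i$, the signal $z_i$ changes by at least $\varepsilon$, which takes time at least $\tau^*$. Hence events do not accumulate, and (iii) follows.
\end{proof}

\begin{remark}
For the original loop, the last condition in \eqref{eq:hyp} holds for all sufficiently small $\varepsilon$ and $\sigma_i$. If some $J_i(\theta^*)\neq0$, then $L$ grows at least like $1/a$ as $a\to0$, so the condition requires $\max_i\sigma_i=\mathcal O(a^2)$. For the filtered loop it restricts only $\varepsilon$.
\end{remark}

\begin{remark}
The dwell time in \cite{Source} refers to $t_\kappa=\min_it^i_\kappa$. Taking minima in (iii) gives $t_{\kappa+1}\ge t_\kappa+\tau^*$. Each solution of the average loop with $\varepsilon>0$ also has a dwell time: it is bounded by (i), so $z$ is Lipschitz and the argument of Part~B applies.
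\end{remark}

\begin{remark}
In the average loop, $\dot{\hat G}_{\av}=HK(\hat G_{\av}+e)$, whereas \cite[(44)]{Source} is printed with $KH$. That equation is covered as well. Apply \eqref{eq:decay} to $x=(KH)^{-1}\hat G_{\av}$, with the pair $(KH,I)$ in place of $(H,K)$. The rate $m$ is unchanged.
\end{remark}

\section{Counterexamples}\label{sec:counter}

We now show why (C2) and (C3) had to be corrected. Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

\subsection{The Dwell Time}

\begin{proposition}\label{prop:zeno}
Let $\varepsilon=0$, and let the $\sigma_i\in(0,1)$ be arbitrary.
\begin{enumerate}
\item[(a)] In the original loop, if $y_i(0)\ne0$, then \eqref{eq:rule} gives $t^i_\kappa=0$ for all $\kappa$. Moreover, a player who follows \eqref{eq:rule} from a nonzero sample cannot reach the next multiple of $\pi/\omega_i$ with finitely many events.
\item[(b)] There is a two-player game satisfying Assumption~\ref{as:dom} whose average loop has infinitely many events in finite time, from initial states arbitrarily close to the equilibrium.
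\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $\hat G_i(0)=0$, while $\hat G_i(t)\ne0$ for all small $t>0$ along any continuous trajectory. The inequality in \eqref{eq:rule} holds at all such $t$, so $t^i_1=0$, and likewise $t^i_\kappa=0$ for all $\kappa$. Next, \eqref{eq:err} gives $|z_i(t)|\ge|z_i(t^i_\kappa)|/(1+\sigma_i)$ on $[t^i_\kappa,t^i_{\kappa+1}]$. From a nonzero sample, $z_i$ therefore cannot reach zero after finitely many events. But $\hat G_i$ vanishes at every multiple of $\pi/\omega_i$.

(b) Take $J_1=\theta_1\theta_2-\theta_1^2$, $J_2=\theta_1\theta_2-\theta_2^2$ and $K=I$. Let $z(0)=(1,-d)$ with $0<d\le\sigma_1/6$. While player~1 holds the value $1$ and player~2 holds a value $v\in[-d,0)$,
\[
\dot z_1=-2+v,\qquad \dot z_2=1-2v\ge1 .
\]
For $t\le d$ this gives $|e_1|\le3d\le\sigma_1/2$ and $z_1>1/2$, so player~1 has no event. The samples of player~2 are $v_\kappa=-d(1+\sigma_2)^{-\kappa}$, and $t^2_{\kappa+1}-t^2_\kappa\le v_{\kappa+1}-v_\kappa$. Hence $t^2_\kappa<d$ for every $\kappa$. Multiplying $z(0)$ by a positive constant leaves the event times unchanged.
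\end{proof}

Thus (C3) fails for both systems of \cite{Source}. The estimate given there controls $\|e\|/\|z\|$, but the events are decided by the separate ratios $|e_i|/|z_i|$.

\subsection{The Residual Set}

By Proposition~\ref{prop:zeno}(a), claim (C2) is meaningful only if trajectories are continued through the zeros of the dither. The next result shows that it can then fail, even when \eqref{eq:rule} is obeyed exactly between these zeros. Its positivity hypothesis holds in the oligopoly example of \cite{Source}.

\begin{proposition}\label{prop:bias}
Let Assumptions~\ref{as:freq} and~\ref{as:dom} hold, with $J_i(\theta^*)>0$ for all $i$. Fix $K_i>0$, $\sigma_i\in(0,1)$ and $\varepsilon=0$. There is $r>0$ with the following property. For all amplitudes with $a\le r$ and all sufficiently large $\omega$, the original loop has a solution that starts at $\theta(0)=\theta^*$ and reaches $|\tth|=r$. Along it, each player $i$ obeys \eqref{eq:hold} and \eqref{eq:rule} between consecutive zeros of $\sin(\omega_it)$, with events accumulating only at these zeros.
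\end{proposition}

The proof is in Appendix~\ref{app}. This solution reaches $\|\theta-\theta^*\|\ge r-a$, whereas the bound in (C2) tends to zero when $\omega\to\infty$ and then $a\to0$. So (C2) cannot hold for all continuations with thresholds chosen independently of the amplitudes. The reason is that the trigger acts on the fast time scale, where the sampling error can have a mean of order $1/a_i$. The average loop does not contain this term.

\section{Conclusions}

For strictly diagonally dominant quadratic games, one inequality for the maximum norm proves global exponential stability of the average event-triggered system for all thresholds in $(0,1)$. For bounded initial errors and a fast dither, the same inequality gives the residual bound $\mathcal O(a+1/\omega)$, either with thresholds that are small in terms of the amplitudes or with a filter over one period. A small offset then gives a dwell time, which the purely relative rule does not have. We have not determined the largest admissible thresholds for the original loop, with or without an offset.

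\appendix
\section{Proof of Proposition~\ref{prop:bias}}\label{app}

\emph{One half-wave.} Fix a player, put $p=1-\sigma_i$ and $q=1/(1+\sigma_i)$, and let $c\in(p,1)$. Call $f(s)=b(s)\sin s$, $s\in[0,\pi]$, a \emph{$\beta$-wave} if $b$ is $\beta$-Lipschitz and $|b-1|\le\beta$. The derivative $f'=b\cos s+b'\sin s$ has the sign of $\cos s$ almost everywhere on the set $|\cos s|>\beta/(1-\beta)$. On the remaining interval, $c<f<c/p$ if $\beta$ is small. So $f$ rises strictly from $0$ past $c$, stays in $(c,c/p)$, and then falls strictly to $0$.

Sample $f$ when it rises through the levels $\dots,cp^2,cp,c$ and when it falls through $cq,cq^2,\dots$. These events obey \eqref{eq:rule}, because a held value $v>0$ is replaced exactly when $f$ leaves $[qv,v/p]$. Let $v_{c,f}$ be the held signal, which takes values in $[0,1]$. Each crossing time depends continuously on the $\beta$-wave $f$ in the uniform norm. By dominated convergence, so does $v_{c,f}\in L^1[0,\pi]$.

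For $f=\sin$, summing over the jumps gives
\[
I(c):=\int_0^\pi v_{c,\sin}
=c\Bigl[\pi-\sum_{j\ge0}(1-p)p^j\arcsin(cp^j)-\sum_{j\ge0}(1-q)q^j\arcsin(cq^{j+1})\Bigr].
\]
The right-hand side is analytic for $|c|<1$ and has derivative $\pi$ at $0$, so it is not constant on $(p,1)$. Choose $c^+,c^-\in(p,1)$ with $I(c^+)>I(c^-)$. By continuity, there are $\beta,\gamma>0$ such that
\begin{equation}\label{eq:gap}
\int_0^\pi v_{c^+,f}-\int_0^\pi v_{c^-,g}\ge\gamma\qquad\text{for all $\beta$-waves $f$ and $g$.}
\end{equation}
Choose $c^\pm$ in this way for each player, with $\beta$ and $\gamma$ common to all players.

\medskip
\emph{Closing the loop.} Let $A_i=2J_i(\theta^*)/a_i$ and $U=\max_iK_iA_i$. For an integer $\ell\ge1$, let $\mathcal X$ be the set of $U$-Lipschitz paths $\xi:[0,\ell T]\to\mathbb R^N$ with $\xi(0)=0$. This set is convex, and compact in the uniform norm. Let $\xi^r$ be $\xi$ with each coordinate clipped to $[-r,r]$. Then
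\[
F_i(\omega t,\xi^r(t))=A_i\,b_i(t)\sin(\omega_it),\qquad
b_i(t)=\frac{J_i(\theta^*+\xi^r(t)+S(\omega t))}{J_i(\theta^*)} .
\]
For $a\le r\le1$ we have $|b_i-1|\le C_0r$, and $b_i$ is $C_0(r+U/\omega)$-Lipschitz as a function of the phase $\omega_it$. Here $C_0$ depends only on the game and the $n_j$. Take $r=\min\{1,\beta/(2C_0)\}$ and $\omega\ge U/r$. Every half-wave of $b_i(t)\sin(\omega_it)$ is then, up to sign, a $\beta$-wave $f$.

Define $u_i=K_iA_iv_{c^+,f}$ on the positive half-waves and $u_i=-K_iA_iv_{c^-,f}$ on the negative ones. The map sending $\xi$ to the path $t\mapsto\int_0^tu$ is continuous from $\mathcal X$ to itself. By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. Let $\xi$ be one.

By \eqref{eq:gap}, $\xi_1$ increases by at least $K_1A_1\gamma/\omega_1$ over each successive period of $\sin(\omega_1t)$. So $|\xi|$ reaches $r$ if $\ell$ is large. Up to the first such time $\xi^r=\xi$, and $\tth=\xi$ is the required solution. \qed

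\begin{thebibliography}{99}\small

\bibitem{AP} M.~Abdelgalil and J.~I.~Poveda. On event-triggered extremum seeking via standard and Lie-bracket averaging: A hybrid dynamical systems approach. arXiv:2512.09113, 2025.

\bibitem{BH} D.~P.~Borgers and W.~P.~M.~H.~Heemels. Event-separation properties of event-triggered control systems. \emph{IEEE Trans. Automat. Control}, 59:2644--2656, 2014.

\bibitem{DH} M.~C.~F.~Donkers and W.~P.~M.~H.~Heemels. Output-based event-triggered control with guaranteed $\mathcal L_\infty$-gain and improved and decentralized event-triggering. \emph{IEEE Trans. Automat. Control}, 57:1362--1376, 2012.

\bibitem{FZ} E.~Fridman and J.~Zhang. Averaging of linear systems with almost periodic coefficients: A time-delay approach. \emph{Automatica}, 122:109287, 2020.

\bibitem{FKB} P.~Frihauf, M.~Krsti\'c and T.~Ba\c{s}ar. Nash equilibrium seeking in noncooperative games. \emph{IEEE Trans. Automat. Control}, 57:1192--1207, 2012.

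\bibitem{Haring} M.~Haring, N.~van de Wouw and D.~Ne\v{s}i\'c. Extremum-seeking control for nonlinear systems with periodic steady-state outputs. \emph{Automatica}, 49:1883--1891, 2013.

\bibitem{KW} M.~Krsti\'c and H.-H.~Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. \emph{Automatica}, 36:595--601, 2000.

\bibitem{Nash} J.~Nash. Non-cooperative games. \emph{Ann. of Math.}, 54:286--295, 1951.

\bibitem{Plotnikov} V.~A.~Plotnikov. Averaging of differential inclusions. \emph{Ukrainian Math. J.}, 31:454--457, 1979.

\bibitem{ETES} V.~H.~P.~Rodrigues, T.~R.~Oliveira, L.~Hsu, M.~Diagne and M.~Krsti\'c. Event-triggered and periodic event-triggered extremum seeking control. \emph{Automatica}, 174:112161, 2025.

\bibitem{Duopoly} V.~H.~P.~Rodrigues, T.~R.~Oliveira, M.~Krsti\'c and T.~Ba\c{s}ar. Nash equilibrium seeking for noncooperative duopoly games via event-triggered control. arXiv:2404.07287, 2024.

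\bibitem{Source} V.~H.~P.~Rodrigues, T.~R.~Oliveira, M.~Krsti\'c and T.~Ba\c{s}ar. Distributed event-triggered Nash equilibrium seeking for noncooperative games. arXiv:2505.06691, 2025.

\bibitem{Journal} V.~H.~P.~Rodrigues, T.~R.~Oliveira, M.~Krsti\'c and T.~Ba\c{s}ar. Distributed event-triggered Nash equilibrium seeking. \emph{Automatica}, 192:113164, 2026.

\bibitem{SG1} V.~H.~P.~Rodrigues, T.~R.~Oliveira, M.~Krsti\'c and Z.-P.~Jiang. Small-gain analysis of robust event-triggered extremum seeking for scalar maps. arXiv:2611.25161, 2026.

\bibitem{SG2} V.~H.~P.~Rodrigues, T.~R.~Oliveira, M.~Krsti\'c and Z.-P.~Jiang. Robust event-triggered extremum seeking: A small gain paradigm. arXiv:2612.06890, 2026.

\bibitem{Tabuada} P.~Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. \emph{IEEE Trans. Automat. Control}, 52:1680--1685, 2007.

\bibitem{Willems} J.~C.~Willems. Lyapunov functions for diagonally dominant systems. \emph{Automatica}, 12:519--523, 1976.

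\bibitem{ZF} Y.~Zhu and E.~Fridman. Extremum seeking via a time-delay approach to averaging. \emph{Automatica}, 135:109965, 2022.

\end{thebibliography}

\end{document}
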